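\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Vanishing of the spline energy on the group of diffeomorphisms]{Vanishing of the natural spline energy on the group of diffeomorphisms of the torus in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

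\begin{abstract}
We consider the group of Sobolev diffeomorphisms of the flat torus $\T^d$ with the right-invariant $H^s$ metric, $s>d/2+1$. For $d\geq 3$, we prove that every finite sequence in the identity component can be interpolated exactly, at arbitrary prescribed times, by curves whose covariant acceleration is arbitrarily small in $L^2$, provided the velocities are left free. Minimizing natural cubic splines therefore exist only for data lying on a geodesic. The proof relies on an explicit formula for the relaxation of the acceleration functional under exact interpolation constraints, which we establish for every $d\geq1$.
\end{abstract}
\maketitle

\section{Introduction}

A time sequence of shapes is commonly modelled in medical imaging by a curve in a group of diffeomorphisms with a right-invariant Sobolev metric. First-order interpolation is well understood in this setting: if the order of the metric is high enough, the group is complete and any two points of a component are joined by a minimizing geodesic \cite{BV17}. To pass smoothly through more than two observations, one turns to Riemannian splines \cite{NHP89}, which minimize the squared covariant acceleration. They were brought to shape analysis in \cite{TrV12}, formulated on groups in \cite{GHMRV12} and implemented for diffeomorphisms in \cite{SVN15}.

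Let $\T^d=\R^d/\mathbb Z^d$, let $s>d/2+1$ be real, and let $\|f\|_s=\|(1-\Delta)^{s/2}f\|_{L^2}$. We denote by $\D^s$ the group of orientation-preserving diffeomorphisms of $\T^d$ of class $H^s$, with the right-invariant metric defined by this norm, and by $\D^s_0$ its identity component. The spline energy is
\begin{equation}\label{eq:J}
\J(\varphi)=\int_0^1\Big\|\Big(\frac{D}{Dt}\dot\varphi\Big)\circ\varphi^{-1}\Big\|_s^2\ud t\,.
\end{equation}
A \emph{natural spline} is a minimizer of $\J$ among the curves with prescribed positions at prescribed times, no velocity being imposed.

Two obstacles to the existence of splines are known. The first is the formation of oscillations in space. Tahraoui and Vialard \cite{TaV19} computed the resulting relaxation of $\J$ for the $H^2$ metric on an interval, with a penalized endpoint, and found a Fisher--Rao term. Vialard \cite{Via18} suppresses the oscillations by measuring the acceleration in $H^{s'}$ with $s'\geq s+1$. Heeren, Rumpf and Wirth \cite{HRW19} exclude them by a compactness assumption on the metric.

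The second obstacle is that $\J$ does not control the speed. For this reason the initial speed is penalized in \cite{Via18} and the path energy is added in \cite{HRW19}. Both papers justify the extra term by finite dimensional examples, in which a curve winds rapidly around a flat torus or a closed geodesic. These examples depend on the arithmetic of the interpolation times. For equally spaced times, natural splines on a flat torus exist, and their energy is positive for generic data at three or more times. One could thus expect the extra term to matter only in exceptional situations. We show that on the group of diffeomorphisms the two obstacles combine, and the problem degenerates for all data and all times.

\begin{theorem}[Main result]\label{thm:main}
Let $d\geq3$ and $s>d/2+1$. Let $0=t_0<\dots<t_N=1$ and $\psi_0,\dots,\psi_N\in\D^s_0$ be arbitrary. Then
\begin{equation}\label{eq:main}
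\inf\big\{\J(\varphi)\,:\,\varphi\in H^2([0,1],\D^s),\ \varphi(t_i)=\psi_i\text{ for }0\leq i\leq N\big\}=0\,.
\end{equation}
Hence a natural spline exists if and only if some geodesic passes through the $\psi_i$ at the times $t_i$. If there is no such geodesic, the speed tends to infinity along every minimizing sequence. If $N\geq2$ and the times and $\psi_0,\psi_1$ are fixed, such a geodesic can exist only for $\psi_2$ in a countable union of compact sets, which is meagre in $\D^s_0$.
\end{theorem}

The statement recalls the vanishing of the geodesic distance for weak metrics \cite{MM05}, but here the metric is strong and complete. Its proof has two parts. In Section \ref{sec:relax} we compute the relaxation of $\J$ for all $d\geq 1$ and $s>d/2+1$, with exact constraints (Theorem \ref{thm:relax}). This extends the approach of \cite{TaV19}, using the microlocal defect measures of G\'erard and Tartar \cite{Ger91,Tar90}. Oscillations behave like waves which are carried by the flow and exert a stress on it. In Section \ref{sec:main} we fill the torus with waves of large energy $E$ whose stress stays divergence free. Modulating them produces the required forces at a cost of order $1/E$. The waves themselves can be replaced almost for free at times when the flow has compressed them into a thin slab.

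The use of oscillations to create a prescribed stress is familiar from control theory and convex integration \cite{AS05,DLS13}. Their amplification along rays comes from hydrodynamic stability \cite{FV91}, and steering an ideal fluid by arbitrarily small forces was studied by Shnirelman \cite{Shn00}.

\section{Background on right-invariant metrics and oscillations}\label{sec:background}

In this section and the next, $d\geq1$ and $s>d/2+1$. We write $A=(1-\Delta)^s$, $H^s=H^s(\T^d,\R^d)$ and $\langle f,g\rangle_s=\langle Af,g\rangle_0$, where $\langle\cdot,\cdot\rangle_0$ is the $L^2$ pairing. The space $H^s$ embeds in a H\"older space $C^{1,\delta}$, hence compactly in $C^1$.

\medskip\noindent\textbf{The metric.}
The group $\D^s$ is a topological group and a Hilbert manifold with charts $h\mapsto\varphi+h$, and composition $H^s\times\D^s\to H^s$ is continuous \cite{IKT13}. The flow $r\mapsto e^{rX}$ of a field $X\in H^s$ is a continuous curve in $\D^s$ \cite{BV17}. The metric $G_\varphi(f,g)=\langle f\circ\varphi^{-1},g\circ\varphi^{-1}\rangle_s$ is a smooth strong Riemannian metric \cite{EM70,BBCEK20}. Its Christoffel symbol in these charts is denoted by $\Gamma_\varphi$.

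We use the estimates of \cite{KP88} and \cite[Section 3.6]{Tay91}: if $Q$ is a classical pseudodifferential operator of order $s$ and $h$ is scalar, then
\begin{align}
\|Q(hf)-hQf\|_0&\leq C\big(\|h\|_{C^1}\|f\|_{s-1}+\|h\|_s\|f\|_\infty\big)\,,\label{eq:KP}\\
\|hf\|_s&\leq C\big(\|h\|_\infty\|f\|_s+\|h\|_s\|f\|_\infty\big)\,.\label{eq:product}
\end{align}
For a matrix-valued classical operator $P$ of order $2s$ and smooth $X,f,g$, set
\[
B_P(X;f,g)=\langle P\nabla_Xf,g\rangle_0+\langle Pf,\nabla_Xg\rangle_0\,,\qquad \nabla_Xf=Df\,X\,.
\]
Writing $P=A^{1/2}Q$ and integrating by parts, this equals
\[
\langle[Q,\nabla_X]f,A^{1/2}g\rangle_0+\langle Qf,[A^{1/2},\nabla_X]g\rangle_0-\langle(\dv X)Qf,A^{1/2}g\rangle_0\,.
\]
By \eqref{eq:KP}, the form $B_P$ extends to arguments of class $H^s$, and
\begin{equation}\label{eq:tame}
|B_P(X;f,g)|\leq C\|X\|_{C^1}\|f\|_s\|g\|_s+C\|X\|_s\big(\|f\|_{C^1}\|g\|_s+\|f\|_s\|g\|_{C^1}\big)\,.
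\end{equation}
Let $\varphi$ be a $C^1$ curve in $\D^s$ with Eulerian velocity $u=\dot\varphi\circ\varphi^{-1}$, let $f$ be of class $H^s$, and put $f_t=f\circ\varphi(t)^{-1}$. Then
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm dt}\langle Pf_t,f_t\rangle_0=-B_P(u;f_t,f_t)\,.
\end{equation}
This is clear for smooth data, and its integrated form extends by density. In particular the derivative of $G$ at $\Id$ is $-B$, where $B=B_A$. Right translations are isometries and are affine in the charts. Hence the acceleration $\alpha=(\frac D{Dt}\dot\varphi)\circ\varphi^{-1}$ is given by
\begin{equation}\label{eq:alpha}
\begin{gathered}
\alpha=\ddot\varphi\circ\varphi^{-1}+S(u,u)\,,\\
2\langle S(u,v),\beta\rangle_s=B(\beta;u,v)-B(u;v,\beta)-B(v;u,\beta)\,.
\end{gathered}
\end{equation}

We call a subset of $\D^s$ \emph{controlled} if on this set the norms defined by $G_\varphi$ are uniformly equivalent to $\|\cdot\|_s$. Compact sets are controlled.

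\begin{lemma}\label{lem:controlled}
\begin{enumerate}
\item Curves of bounded length issued from a controlled set stay in a controlled set.
\item If $\mathcal K\subset\D^s$ is compact and $M>0$, then for small $\delta>0$ the set of all $\varphi+y$ with $\varphi\in\mathcal K$, $\|y\|_s\leq M$ and $\|y\|_{C^1}\leq\delta$ is controlled.
\item On a controlled set, $G$ and $\Gamma$ are bounded, and there are $C,\delta>0$ such that $\|G_{\varphi+h}-G_\varphi\|+\|\Gamma_{\varphi+h}-\Gamma_\varphi\|\leq C\|h\|_s$ whenever $\|h\|_s\leq\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tame} and \eqref{eq:derivative}, $|\frac{\mathrm d}{\mathrm dt}G_\varphi(f,f)|\leq C\|u\|_sG_\varphi(f,f)$, so Gronwall's lemma gives (1). In (2), if $\delta$ is small, the segment $\varphi+ty$ lies in $\D^s$ and its Eulerian velocity satisfies $\|u\|_{C^1}\leq1$. Then $\frac{\mathrm d}{\mathrm dt}\|u\|_s^2=-B(u;u,u)\leq C\|u\|_s^2$. The segments thus have bounded length, and (1) applies. Point (3) follows from smoothness near $\Id$ and right-invariance, since $\varphi+h=(\Id+h\circ\varphi^{-1})\circ\varphi$.
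\end{proof}

\noindent\textbf{Oscillations.}
Let $\Sp=\T^d\times S^{d-1}$ and let $V$ be a finite dimensional Euclidean space. A \emph{test operator} is a real classical pseudodifferential operator $P$ of order $2s$ on $V$-valued functions whose principal symbol $p(x,\xi)$ is real, and therefore even in $\xi$. We say that a sequence $f_n\wto0$ in $H^s(\T^d,V)$ \emph{generates} a finite positive measure $\nu$, compactly supported in $\Sp\times V$, if
\[
\langle Pf_n,f_n\rangle_0\to\int p(x,\xi)y\cdot y\ud\nu(x,\xi,y)\quad\text{for every test operator }P\,.
\]

Every weakly null sequence has a subsequence which generates a measure. Indeed, we may replace $P$ by its symmetric part. By \cite{Ger91,Tar90}, along a subsequence all these limits have the form $\int\operatorname{tr}(p\ud m)$, where $m$ is a nonnegative Hermitian matrix-valued measure on $\Sp$. Only the real part of $m$ contributes. Its density with respect to $\operatorname{tr}m$ is $\sum_ly_l\otimes y_l$, where the $y_l$ are the columns of the square root of this density, and this defines $\nu$.

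Conversely, let $\xi_l\in S^{d-1}$ and $y_l\in V$, and let $\chi_l$ be smooth real functions supported in small balls. The standard computation for plane waves shows that
\begin{equation}\label{eq:packets}
\sum_{l=1}^L\sqrt2\,\chi_l(x)\,\frac{\cos(nl\,\xi_l\cdot x)}{(nl)^s}\,y_l
\quad\text{generates}\quad
\sum_{l=1}^L\chi_l^2\ud x\otimes\delta_{\xi_l}\otimes\delta_{y_l}\,.
\end{equation}

\begin{lemma}\label{lem:transport}
Let $\varphi$ be a smooth element of $\D^s$, let $\varphi_n=\varphi+h_n$ with $h_n\wto0$ in $H^s$, and let $f_n$ generate $\nu$. Then $g_n=f_n\circ\varphi_n^{-1}$ tends weakly to $0$, and for every test operator $P$,
\[
\langle Pg_n,g_n\rangle_0\to\int\det D\varphi(x)\;p\big(\varphi(x),D\varphi(x)^{-T}\xi\big)y\cdot y\ud\nu\,.
\]
\end{lemma}

\begin{proof}
For $h_n=0$ this is the rule for changing variables in a principal symbol. In general, integrate \eqref{eq:derivative} along the segment $\varphi+th_n$. By Lemma \ref{lem:controlled}, the functions $h_n\circ(\varphi+th_n)^{-1}$ and $f_n\circ(\varphi+th_n)^{-1}$ are bounded in $H^s$. They tend to $0$ in $C^1$, uniformly in $t\in[0,1]$. By \eqref{eq:tame}, the integral tends to $0$.
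\end{proof}

\section{The relaxation of the acceleration}\label{sec:relax}

Fix times $0=t_0<\dots<t_N\leq1$ and a set $\mathcal I\subset\{0,\dots,N\}$, with $N\geq1$ or $\mathcal I\neq\emptyset$. Let $\Omega\subset H^2([0,1],\D^s)$ be the set of curves with given positions at all the $t_i$ and given velocities for $i\in\mathcal I$. We assume that it is not empty, and we set
\[
Y=\{y\in H^2([0,1],\R^d)\,:\,y(t_i)=0\text{ for all }i,\ \dot y(t_i)=0\text{ for }i\in\mathcal I\}\,.
\]
We write $\varphi_n\wto\varphi$ in $\Omega$ if $\varphi_n=\varphi+y_n$ with $y_n\wto0$ in $H^2([0,1],H^s)$. In that case $y_n\to0$ in $C^1([0,1],C^1)$, and $y_n\in H^s(\T^d,Y)$ for large $n$. The relaxation of $\J$ is
\[
\overline\J(\varphi)=\inf\big\{\liminf_n\J(\varphi_n)\,:\,\varphi_n\wto\varphi\text{ in }\Omega\big\}\,.
\]

Fix $\varphi\in\Omega$, and let $\Hc=L^2([0,1],H^s)$. A \emph{wave} is a triple $\zeta=(x,\xi,y)\in\Sp\times Y$. We attach to it the following functions of time:
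\begin{gather*}
F=D\varphi(t,x)\,,\qquad\xi_t=F^{-T}\xi\,,\qquad\omega=\xi_t/|\xi_t|\,,\qquad\varrho=(\det F)^{1/2}|\xi_t|^s\,,\\
z=F^{-1}y\,,\qquad w=\varrho F\dot z\,,\qquad\pi=\varrho F^Tw\,.
\end{gather*}
The curve $(\varphi(t,x),\omega(t))$ is the \emph{ray} of the wave, $w$ is its \emph{amplitude} and $\pi$ its \emph{momentum}. Its stress $\sigma$, its cost $c(\zeta)$ and its contribution $\Sigma(\zeta)\in\Hc$ to the acceleration are defined by
\begin{gather*}
\sigma(\omega,w)=|w|^2(2s\,\omega\otimes\omega-\mathrm I_d)-2\,w\otimes w\,,\qquad
c(\zeta)=\int_0^1\varrho^{-2}|F^{-T}\dot\pi|^2\ud t\,,\\
\langle\Sigma(\zeta),\beta\rangle_\Hc=\frac12\int_0^1\sigma(\omega,w):D\beta(t,\varphi(t,x))\ud t\,.
\end{gather*}
Both $c$ and $\Sigma$ are continuous in $\zeta$ and quadratic in $y$. With $C$ depending on $\varphi$,
\begin{equation}\label{eq:coercive}
c(\zeta)+\|\Sigma(\zeta)\|_\Hc\leq C\|y\|^2_{H^2}\,,\qquad\|y\|_{H^2}^2\leq C\,c(\zeta)\,.
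\end{equation}
For the second inequality, note that $c$ controls $\|\dot\pi\|_{L^2}^2$, so it suffices to bound $\pi$ at one time. If $i\in\mathcal I$, then $\pi(t_i)=0$. If $N\geq1$, write $\dot z=M\pi$, where $M=(\varrho^2F^TF)^{-1}$ is uniformly positive definite. Since $z(0)=z(t_1)=0$, we have $(\int_0^{t_1}M)\pi(0)=-\int_0^{t_1}M(\pi-\pi(0))$, which bounds $\pi(0)$.

For a finite positive Borel measure $\nu$ on $\Sp\times Y$ with $\int\|y\|^2_{H^2}\ud\nu<\infty$, we set
\[
\E(\varphi,\nu)=\Big\|\alpha+\int\Sigma\ud\nu\Big\|_\Hc^2+\int c\ud\nu\,.
\]
Finally, we introduce the closed convex set
\[
K_\varphi=\{\beta\in\Hc\,:\,c(\zeta)+2\langle\Sigma(\zeta),\beta\rangle_\Hc\geq0\text{ for every wave }\zeta\}\,.
\]

\begin{theorem}\label{thm:relax}
Let $d\geq1$ and $s>d/2+1$. For every $\varphi\in\Omega$ with acceleration $\alpha$,
\begin{equation}\label{eq:relax}
\overline\J(\varphi)=\inf_\nu\E(\varphi,\nu)=\J(\varphi)-\operatorname{dist}_\Hc(\alpha,K_\varphi)^2\,.
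\end{equation}
Moreover $\inf_\Omega\overline\J=\inf_\Omega\J$, and $\overline\J$ attains its infimum if $\mathcal I\neq\emptyset$.
\end{theorem}

\begin{remark}
For $d=1$ we have $c=\int(\partial_x\varphi)^{2s-3}\dot\pi^2\ud t$, and $\dot\pi^2=(\partial_t\pi^2)^2/4\pi^2$ is the Fisher--Rao integrand found in \cite{TaV19}. Exact interpolation adds the conditions $\int_{t_{i-1}}^{t_i}M\pi\ud t=0$, which cannot be read off from $\pi^2$.
\end{remark}

The proof requires three lemmas.

\begin{lemma}\label{lem:limit}
Let $V\subset Y$ be a finite dimensional subspace and let $y_n\in H^s(\T^d,V)$ generate $\nu$. Then $\J(\varphi+y_n)\to\E(\varphi,\nu)$.
\end{lemma}

\begin{proof}
For large $n$ the curves $\varphi_n=\varphi+y_n$ lie in a fixed controlled set. Their accelerations therefore satisfy $\|\alpha_n(t)\|_s\leq C(1+\|\ddot\varphi(t)\|_s+\sum_l|\ddot v^l(t)|)$, where $(v^l)$ is a basis of $V$. By dominated convergence, it suffices to prove for almost every $t$ that
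\begin{equation}\label{eq:static}
\|\alpha_n(t)\|_s^2\to\|\alpha(t)+\Sigma_\nu(t)\|_s^2+\int\varrho^{-2}|F^{-T}\dot\pi|^2(t)\ud\nu\,,\qquad\Sigma_\nu=\int\Sigma\ud\nu\,.
\end{equation}
Both sides depend on the curve $\varphi$ only through $(\varphi(t),\dot\varphi(t),\ddot\varphi(t))\in\D^s\times H^s\times H^s$. The right-hand side is continuous in this triple. By Lemma \ref{lem:controlled} so is the left-hand side, uniformly for large $n$. We may thus assume that the triple is smooth in $x$. From now on $t$ is fixed and omitted, and $o(1)$ refers to the $H^s$ norm.

\emph{Expansion of the acceleration.} For a smooth field $b$, Taylor's formula, Lemma \ref{lem:controlled} and \eqref{eq:product} give
\[
\|b\circ\varphi_n-b\circ\varphi-(Db\circ\varphi)y_n\|_s\leq C\|y_n\|_\infty\|y_n\|_s\to0\,.
\]
We apply this to $b=u$ and to $b=\ddot\varphi\circ\varphi^{-1}$, for which $Db\circ\varphi$ equals $\dot FF^{-1}$ and $\ddot FF^{-1}$. With $z_n=F^{-1}y_n$ we obtain
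\begin{align*}
\dot\varphi_n\circ\varphi_n^{-1}&=u+v_n+o(1)\,,&v_n&=(F\dot z_n)\circ\varphi_n^{-1}\,,\\
\ddot\varphi_n\circ\varphi_n^{-1}&=\ddot\varphi\circ\varphi^{-1}+k_n+o(1)\,,&k_n&=(F\ddot z_n+2\dot F\dot z_n)\circ\varphi_n^{-1}\,.
\end{align*}
Hence, by \eqref{eq:alpha},
\begin{equation}\label{eq:expansion}
\alpha_n=\alpha+\big(k_n+2S(u,v_n)\big)+S(v_n,v_n)+o(1)\,.
\end{equation}
The vectors $\dot z_n(x)$ and $\ddot z_n(x)$ are linear functions of $y_n(\cdot,x)\in V$ with coefficients smooth in $x$. Lemma \ref{lem:transport} therefore applies to the pair $(v_n,k_n)$.

\emph{The linear term.} For a smooth field $b$ we have
\begin{equation}\label{eq:Bsmooth}
\begin{aligned}
B(b;f,g)&=\langle([A,\nabla_b]-(\dv b)A)f,g\rangle_0\,,\\
B(f;b,g)&=\langle Db\,f,g\rangle_s+\langle Ab,Dg\,f\rangle_0\,.
\end{aligned}
\end{equation}
The operator in the first line has principal symbol $|\xi|^{2s}\kappa_b(x,\xi/|\xi|)$, where
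\[
\kappa_b(x,\omega)=2s\,\omega\cdot Db(x)\,\omega-\dv b(x)\,.
\]
The last term of the second line tends to $0$ when $f$ and $g$ tend weakly to $0$. By \eqref{eq:alpha}, there is thus a real classical operator $L$ of order $0$, with principal symbol $Du^T-Du-\kappa_u$, such that $\langle2S(u,v_n)-Lv_n,g_n\rangle_s\to0$ whenever $g_n\wto0$. Taking $g_n=2S(u,v_n)-Lv_n$ shows that $2S(u,v_n)=Lv_n+o(1)$. So the term in parentheses in \eqref{eq:expansion} tends weakly to $0$, and its squared norm tends to
\[
\int\varrho^2\,\big|F\ddot z+(Du+Du^T-\kappa_u)F\dot z\big|^2\ud\nu\,,
\]
where $Du$ and $\kappa_u$ are evaluated on the ray. Since $\dot F=Du\,F$ and $\dot\varrho=-\frac12\kappa_u\varrho$, we have
\[
\dot\pi=\varrho^2F^T\big(F\ddot z+(Du+Du^T-\kappa_u)F\dot z\big)\,.
\]
This limit is therefore the last term of \eqref{eq:static}.

\emph{The quadratic term.} We have $\langle S(v_n,v_n),\beta\rangle_s=\frac12B(\beta;v_n,v_n)-B(v_n;\beta,v_n)$. For smooth $\beta$, by \eqref{eq:Bsmooth} and Lemma \ref{lem:transport}, this tends to
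\[
\int\big(\tfrac12\kappa_\beta|w|^2-w\cdot D\beta\,w\big)\ud\nu=\frac12\int\sigma(\omega,w):D\beta\ud\nu\,.
\]
Thus $g_n=S(v_n,v_n)-\Sigma_\nu$ tends weakly to $0$. Both $v_n$ and $g_n$ tend to $0$ in $C^1$, so \eqref{eq:tame} gives $\langle S(v_n,v_n),g_n\rangle_s\to0$. Hence $\|g_n\|_s\to0$, and \eqref{eq:static} follows from \eqref{eq:expansion}.
\end{proof}

The next lemma shows that nothing is gained by oscillating in time. Take a partition of $[0,1]$ of mesh at most $h$ which contains the $t_i$. Let $\Pi_hy$ be the piecewise cubic function having the same values and first derivatives as $y$ at the nodes. Then $\Pi_hY$ is a finite dimensional subspace of $Y$. Two integrations by parts show that the second derivative of $\Pi_hy$ is the orthogonal projection of $\ddot y$ onto the functions which are affine on each cell.

\begin{lemma}\label{lem:time}
If $\varphi_n=\varphi+y_n\wto\varphi$ in $\Omega$, there are numbers $\eps(h)$, tending to $0$ with $h$, such that
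\[
\sup_n\|y_n-\Pi_hy_n\|_{C^1([0,1],H^s)}\leq\eps(h)\,,\quad
\limsup_n\big(\J(\varphi+\Pi_hy_n)-\J(\varphi_n)\big)\leq\eps(h)\,.
\]
\end{lemma}

\begin{proof}
The second derivatives of $y_n$ and $\Pi_hy_n$ are bounded in $\Hc$. On each cell, the positions and velocities of $\varphi_n$ and of $\varphi+\Pi_hy_n$ are therefore within $Ch^{1/2}$, in $H^s$, of their common values at the left node. This gives the first bound.

Now write $\J(\varphi_n)$ as the integral of the squared $G_{\varphi_n}$-norm of $\ddot y_n+\ddot\varphi+\Gamma_{\varphi_n}(\dot\varphi_n,\dot\varphi_n)$. On each cell, replace $\ddot\varphi$ by its mean, and freeze $G$ and the Christoffel term at the left node. Do the same for $\J(\varphi+\Pi_hy_n)$. By Lemma \ref{lem:controlled}, the errors tend to $0$ with $h$, uniformly for large $n$. The frozen quantities are the same for the two curves. Projection onto affine functions of time fixes constants and does not increase the $L^2$ norm with values in any Hilbert space. The frozen energy of $\varphi+\Pi_hy_n$ is thus at most that of $\varphi_n$.
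\end{proof}

\begin{lemma}\label{lem:compact}
Let $\varphi_n\in\Omega$ be such that $\J(\varphi_n)$ and $\min_t\|u_n(t)\|_s$ are bounded. Then a subsequence converges weakly in $\Omega$. If moreover $\J(\varphi_n)\to0$, this subsequence converges in $C^1([0,1],\D^s)$ to a geodesic.
\end{lemma}

\begin{proof}
Since $|\frac{\mathrm d}{\mathrm dt}\|u_n\|_s|\leq\|\alpha_n\|_s$, the speeds are uniformly bounded. So the curves stay in a controlled set, and $\det D\varphi_n$ is bounded away from $0$. By \eqref{eq:alpha}, $\dot\varphi_n$ and $\ddot\varphi_n$ are bounded in $\Hc$. A subsequence converges weakly, and strongly in $C^1([0,1],C^1)$, to a curve $\varphi$ which satisfies the constraints. Each $\varphi(t)$ is a local diffeomorphism of degree one, so $\varphi\in\Omega$.

Suppose that $\J(\varphi_n)\to0$, and write $\varphi_n=\varphi+y_n$. If a subsequence of $\Pi_hy_n$ generates $\nu$, Lemmas \ref{lem:limit} and \ref{lem:time} give $\E(\varphi,\nu)\leq\eps(h)$. Along this subsequence, by \eqref{eq:coercive},
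\[
\|\Pi_hy_n\|^2_{H^2([0,1],H^s)}\to\int\|y\|^2_{H^2}\ud\nu\leq C\eps(h)\,,
\]
with $C$ independent of $h$. With the first bound of Lemma \ref{lem:time}, this gives $y_n\to0$ in $C^1([0,1],H^s)$. Finally $\ddot\varphi_n+\Gamma_{\varphi_n}(\dot\varphi_n,\dot\varphi_n)\to0$ in $\Hc$, so $\varphi$ is a geodesic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relax}]
For every $\nu$ and every $\beta\in K_\varphi$,
\[
\E(\varphi,\nu)\geq2\Big\langle\alpha+\int\Sigma\ud\nu,\beta\Big\rangle_\Hc-\|\beta\|_\Hc^2+\int c\ud\nu\geq\|\alpha\|_\Hc^2-\|\alpha-\beta\|_\Hc^2\,.
\]
Conversely, let $\mathcal C\subset\Hc\times[0,\infty)$ be the closed convex cone generated by the pairs $(\Sigma(\zeta),c(\zeta))$. The function $(f,r)\mapsto\|\alpha+f\|_\Hc^2+r$ is convex, continuous and coercive on $\mathcal C$, so it has a minimizer $(f_*,r_*)$. Put $\beta=\alpha+f_*$. Optimality gives $2\langle f,\beta\rangle_\Hc+r\geq0$ on $\mathcal C$, with equality at $(f_*,r_*)$. Hence $\beta\in K_\varphi$, and the minimum equals $\|\alpha\|_\Hc^2-\|\alpha-\beta\|_\Hc^2$. This proves the second equality in \eqref{eq:relax}. It also shows that the infimum can be taken over finitely supported measures.

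Let $\varphi+y_n\wto\varphi$. Pass to a subsequence which realizes the lower limit of $\J$, and for a given $h$ to a further one along which $\Pi_hy_n$ generates a measure. Lemmas \ref{lem:limit} and \ref{lem:time} show that the lower limit is at least $\inf_\nu\E(\varphi,\nu)-\eps(h)$. Thus $\overline\J(\varphi)\geq\inf_\nu\E(\varphi,\nu)$.

By continuity of $c$ and $\Sigma$, there is a minimizing sequence $\nu_m$ for $\E(\varphi,\cdot)$ of the form \eqref{eq:packets}. Let $(y_n^m)_n$ generate $\nu_m$. Then $\J(\varphi+y_n^m)\to\E(\varphi,\nu_m)$ by Lemma \ref{lem:limit}, and $\lim_n\|y^m_n\|_{H^2([0,1],H^s)}$ is bounded independently of $m$ by \eqref{eq:coercive}. The weak topology is metrizable on bounded sets, so a diagonal sequence gives the reverse inequality.

The two infima over $\Omega$ agree by definition of $\overline\J$. If $\mathcal I\neq\emptyset$, a minimizing sequence for $\J$ has a weak limit point by Lemma \ref{lem:compact}, and this point minimizes $\overline\J$.
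\end{proof}

\section{The main result}\label{sec:main}

From now on $d\geq3$, so that $s>5/2$, and $\mathcal I=\emptyset$. By Theorem \ref{thm:relax}, to prove \eqref{eq:main} it suffices to find an interpolating curve $\varphi$ and a measure $\nu$ with $\E(\varphi,\nu)$ arbitrarily small. The stress and the cost of a wave depend on $y$ only through its amplitude $w$. We first construct amplitudes without regard to the conditions $y(t_i)=0$, and restore these conditions at the end.

\medskip\noindent\textbf{States.}
A \emph{state} is a pair $a=(j,\gamma)$, where $j\in\{1,\dots,d\}$ and $\gamma\in[0,\infty)^d$ satisfies $\sum_i\gamma_i=2s-d$. It describes waves with amplitude parallel to the basis vector $e_j$, whose directions have the distribution
\[
p_a(\xi)=C_\gamma\prod_i|\xi_i|^{\gamma_i}\,,\qquad\int_{S^{d-1}}p_a\ud\omega=1\,.
\]
Under $p_a$, the vector $(\omega_i^2)_i$ has the Dirichlet law with parameters $(\gamma_i+1)/2$, whose sum is $s$. So $\omega_i^2$ has mean $(\gamma_i+1)/(2s)$. With $\sigma_a(\omega)=\sigma(\omega,e_j)$, the mean stress is
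\begin{equation}\label{eq:Ra}
R_a=\int\sigma_a\,p_a\ud\omega=\operatorname{diag}(\gamma_1,\dots,\gamma_d)-2\,e_j\otimes e_j\,.
\end{equation}
We say that $a$ is \emph{$i$-fluid} if $\gamma_i=1$ and $j\neq i$. In this case $R_ae_i=e_i$.

For each ordered pair $i\neq k$, we fix two states with $j\notin\{i,k\}$:
\[
a_{ik}\ \text{ with }(\gamma_i,\gamma_k)=(1,1)\,,\qquad b_{ik}\ \text{ with }(\gamma_i,\gamma_k)=(0,1)\,.
\]
They exist because $d\geq3$ and $2s-d>2$. Let $\mathcal A$ be the finite set of these states.

\medskip\noindent\textbf{Moves.}
Consider an $H^2$ curve $\varphi$ on an interval $[t',t'']$ and bounded Borel densities $\mu_a(t,x,\omega)\geq0$ on $[t',t'']\times\Sp$, indexed by $a\in\mathcal A$. To $(x,\xi)\in\Sp$ and $a=(j,\gamma)$ we attach the amplitude
\begin{equation}\label{eq:amplitude}
w_a(t)=|\xi_t|^{-d/2}\,\mu_a\big(t,\varphi(t,x),\omega(t)\big)^{1/2}\,e_j\,.
\end{equation}
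The map $(x,\xi)\mapsto(\varphi(t,x),\omega(t))$ has Jacobian $|\xi_t|^{-d}$ on $\Sp$. It therefore sends $|w_a|^2\ud x\ud\xi$ to $\mu_a\ud x\ud\omega$, and the total stress is the matrix field
\[
R(t,x)=\sum_a\int\sigma_a(\omega)\,\mu_a(t,x,\omega)\ud\omega\,.
\]
We call $(\varphi,(\mu_a))$ a \emph{move} if the curve and the densities do not depend on $t$ near $t'$ and $t''$, and if the amplitudes are Lipschitz in $t$, uniformly in $(x,\xi)$. Its \emph{displacement} is $\varphi(t'')\circ\varphi(t')^{-1}$. Its \emph{cost} is
\begin{equation}\label{eq:movecost}
\int_{t'}^{t''}\big\|A\alpha-\tfrac12\dv R\big\|_{-s}^2\ud t+\sum_a\int_{\Sp}\int_{t'}^{t''}\varrho^{-2}|F^{-T}\dot\pi_a|^2\ud t\ud x\ud\xi\,,
\end{equation}
where $\pi_a=\varrho F^Tw_a$. This is the expression that $\E$ takes for these amplitudes.

Composing $\varphi$ on the right with a fixed diffeomorphism only relabels the rays and does not change the cost. A move can thus be started from any point of $\D^s$. Reversing time preserves the cost and inverts the displacement. Moves with matching end densities can be concatenated, and their costs add.

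A density $\mu_a^0$ is \emph{free} if the corresponding momenta are constant in time. If $\mu_a=\chi^2\mu_a^0$ with $\chi\geq0$ and $\mu_a^0$ free, its contribution to the second term of \eqref{eq:movecost} is
\begin{equation}\label{eq:modulation}
\int(D_t\chi)^2\,\mu_a^0\ud x\ud\omega\ud t\,,
\end{equation}
where $D_t$ is the derivative along the rays. When $u=0$, every density independent of $t$ is free. We use two other families of free densities. Let $a=(j,\gamma)$ and $\rho=\rho(t,x)\geq0$.
\begin{itemize}
\item[(F1)] If $u=f(t,x_i)e_i$, $a$ is $i$-fluid, and $\rho$ is constant along the trajectories, then $\rho\,p_a$ is free.
\item[(F2)] If $u=f(t,x_i)e_k$, $\gamma_i=0$, $j\neq k$, and the measure $\rho\ud x$ is transported by the flow, then $\rho\,p_a$ is free. Here $k=i$ is allowed.
\end{itemize}
Indeed, $p_a$ is homogeneous of degree $2s-d$, so the momentum is
\[
\pi_a=\big(\rho(t,\varphi(t,x))\,\det F\;p_a(\xi_t)\big)^{1/2}\,F^Te_j\,.
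\]
In both cases $F^Te_j$ is constant because $u_j=0$, and only the $i$-th component of $\xi_t$ varies because $\dot\xi_t=-Du^T\xi_t$. This gives (F2). For (F1), note in addition that $(\xi_t)_i\det F$ is constant.

\medskip\noindent\textbf{Negligible moves.}
All the moves below depend on a parameter $T\to\infty$, and we set
\[
E=e^{\sqrt T}\,.
\]
Their durations are arbitrary but fixed before $T$, and constants may depend on them. A quantity is \emph{moderate} if it is bounded, uniformly in $(t,x)$, by a polynomial in $T$. A move is \emph{negligible} if its cost tends to $0$. We denote by $[a]$ the configuration in which $\mu_a=Ep_a$ and the other densities vanish.

On each time interval, $\tau$ denotes a smooth nondecreasing function equal to $0$ near the left end and to $1$ near the right end. To \emph{flow along $X$ by $\lambda$} means to take $u=\lambda\dot\tau X$. For $X\in H^{s+1}$ this defines a $C^2$ curve in $\D^s$. By \eqref{eq:alpha}, its acceleration is
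\begin{equation}\label{eq:flow}
\alpha=\lambda\ddot\tau X+\lambda^2\dot\tau^2Z\,,\qquad\langle Z,\beta\rangle_s=\langle AX,DX\,\beta-D\beta\,X\rangle_0\ \text{ for smooth }\beta\,.
\end{equation}

\begin{lemma}[Steering]\label{lem:steer}
Consider a curve, constant near its ends, for which $Du$ is moderate. Let $\rho_a(t,x)\,p_a$ be bounded free densities such that $\rho=\sum_a\rho_a$ has integral $1$ and
\begin{equation}\label{eq:balance}
\dv\sum_a\rho_aR_a=0\,.
\end{equation}
Let $\Theta(t,x)$ be a symmetric matrix field which vanishes near the ends, with $\Theta$ and $D_t\Theta$ moderate. For large $T$ there is a move along this curve, with densities $E\rho_ap_a$ at both ends, whose cost is
\[
\int\big\|A\alpha-\tfrac12\dv(\rho\,\Theta)\big\|_{-s}^2\ud t+o(1)\,.
\]
If $\rho=1$ and the curve flows by $\lambda=O(T)$ along a fixed smooth field $X$ of zero mean, then $\Theta$ can be chosen so that the move is negligible.
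\end{lemma}

\begin{proof}
Suppose that a symmetric matrix $M$ satisfies $M:\sigma_a(\omega)=0$ for all $\omega$. Then $M\omega\cdot\omega$ is constant on the sphere, so $M$ is a multiple of $\mathrm I_d$. Since $\operatorname{tr}\sigma_a=2s-d-2\neq0$, it follows that $M=0$. Hence $L_aM=\int(M:\sigma_a)\,\sigma_a\,p_a\ud\omega$ defines an invertible operator on symmetric matrices. Set
\[
\vartheta_a=\sigma_a(\omega):L_a^{-1}\Theta(t,x)\,,\qquad\mu_a=(E+\vartheta_a)\,\rho_a\,p_a\,.
\]
Since $|\dot\omega|\leq|Du|$, both $\vartheta_a$ and $D_t\vartheta_a$ are moderate. In particular $E+\vartheta_a\geq E/2$ for large $T$. The stress is $R=E\sum_a\rho_aR_a+\rho\,\Theta$, so $\dv R=\dv(\rho\,\Theta)$. By \eqref{eq:modulation}, the second term of the cost is at most $\max_a\sup|D_t\vartheta_a|^2/E$, which tends to $0$.

For the last assertion, \eqref{eq:flow} shows that $Z$ is smooth, and testing with constant fields $\beta$ shows that it has zero mean. We can thus define $v=2\Delta^{-1}A\alpha$ and $\Theta=Dv+Dv^T-(\dv v)\mathrm I_d$. This field satisfies the hypotheses, and $\frac12\dv\Theta=A\alpha$.
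\end{proof}

\begin{lemma}[Change of state]\label{lem:switch}
For all $a,b\in\mathcal A$, there is a negligible move from $[a]$ to $[b]$ with displacement $\Id$.
\end{lemma}

\begin{proof}
Every state in $\mathcal A$ is fluid for some index, and $a_{ik}$ is both $i$-fluid and $k$-fluid. It therefore suffices to treat distinct states $a,b$ which are $i$-fluid for the same $i$.

Let $X=\sin(2\pi x_i)e_i$, let $U_+=\{1/4\leq x_i<3/4\}$, and let $U_-$ be its complement. The slabs $e^{TX}(U_+)$ and $e^{-TX}(U_-)$ have volume at most $Ce^{-2\pi T}$. By an \emph{exchange} on a slab we mean a move with $u=0$ in which, on this slab,
\[
\mu_a=E\cos^2(\pi\tau/2)\,p_a\,,\qquad\mu_b=E\sin^2(\pi\tau/2)\,p_b\,,
\]
while the densities do not change elsewhere. Starting from $[a]$, we flow along $X$ by $T$ and exchange on $e^{TX}(U_+)$. We then flow by $-2T$ and exchange on $e^{-TX}(U_-)$. Finally we flow by $T$, which leads to $[b]$ with displacement $\Id$.

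During the flows we use Lemma \ref{lem:steer}, where $\rho_a$ and $\rho_b$ are the indicator functions of the transported regions occupied by the two states. These give free densities by (F1). At every stage, exchanges included, the weights $\rho_a,\rho_b$ of $Ep_a,Ep_b$ depend only on $t$ and $x_i$, and their sum is $1$. Since $R_ae_i=R_be_i=e_i$, condition \eqref{eq:balance} holds throughout. The three flows are therefore negligible. By \eqref{eq:modulation}, each exchange costs at most $CEe^{-2\pi T}$, which tends to $0$.
\end{proof}

Let $\mathcal G$ be the group generated by the maps $e^X$ with $X=f(x_i)e_k$, where $1\leq i,k\leq d$ and $f$ is smooth with zero mean.

\begin{lemma}[A dense set of displacements]\label{lem:dense}
Every element of $\mathcal G$ is the displacement of a negligible move from $[a_{12}]$ to $[a_{12}]$, and $\mathcal G$ is dense in $\D^s_0$.
\end{lemma}

\begin{proof}
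Consider a generator $e^X$ with $X=f(x_i)e_k$. Let $a\in\mathcal A$ be an $i$-fluid state if $k=i$, and let $a=b_{ik}$ otherwise. By (F1) or (F2), the density $p_a$ is free when we flow along $X$. We pass to $[a]$ by Lemma \ref{lem:switch}, flow by $1$ using Lemma \ref{lem:steer}, and return to $[a_{12}]$. Concatenation gives the first assertion.

Density follows from a standard Lie bracket argument. Let $\overline{\mathcal G}$ be the closure of $\mathcal G$ in the group of smooth diffeomorphisms with the $C^\infty$ topology. Let $\mathfrak l$ be the set of smooth fields whose whole flow lies in $\overline{\mathcal G}$. It is closed. It is a vector space by the Lie--Trotter formula, which converges in every $C^m$ as one sees by applying it on jet bundles. It is invariant under conjugation by $\overline{\mathcal G}$, and therefore stable under brackets.

Fix $k$. The bracket of $\sin(2\pi x_k)e_k$ and $\cos(2\pi x_k)e_k$ is a nonzero multiple of $e_k$. So $\mathfrak l$ contains $f(x_i)e_k$ for all $i$ and all smooth $f$. Let $\mathcal P$ be the space of trigonometric polynomials $q$, in the variables other than $x_k$, such that $q\,g(x_k)e_k\in\mathfrak l$ for every trigonometric polynomial $g$. For $i\neq k$ we have
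\[
[f(x_i)e_k,g(x_k)e_k]=fg'e_k\,,\qquad[q\,g\,e_k,\tilde q\,\tilde g\,e_k]=q\tilde q\,(g\tilde g'-\tilde gg')e_k\,.
\]
The first identity and the previous observation show that $\mathcal P$ contains all trigonometric polynomials in $x_i$. The functions $g\tilde g'-\tilde gg'$ span all trigonometric polynomials in $x_k$, so the second identity shows that $\mathcal P$ is an algebra. Thus $\mathfrak l$ contains all trigonometric fields, and hence all smooth fields.

Approximating time dependent fields by piecewise autonomous ones, we find that $\overline{\mathcal G}$ contains $\Id+h$ for every smooth $h$ which is small in $C^1$. The closure of $\mathcal G$ in $\D^s$ is then a subgroup containing a neighbourhood of $\Id$, so it contains $\D^s_0$.
\end{proof}

Density is not enough for exact interpolation. The waves have energy $E\to\infty$, so they would react strongly even to a small final correction. We therefore remove them from the region where the correction takes place.

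\begin{lemma}[Exact corrections]\label{lem:exact}
For a given duration, there are $C,\delta>0$ with the following property. Let $h\in H^s$ satisfy $\|h\|_s\leq\delta$ and vanish on a slab $\{|x_1-x_*|\leq1/8\}$. Then there is a move from $[a_{12}]$ to $[a_{12}]$, passing through $[b_{12}]$, with displacement $\Id+h$ and cost at most $C\|h\|_s^2+o(1)$.
\end{lemma}

\begin{proof}
By translation we may take $x_*=0$. Let
\[
g(x_1)=\sum_{m\in\mathbb Z}(1+4\pi^2m^2)^{-s}e^{2\pi\mathrm imx_1}\,,\qquad X=g'(x_1)e_1\,.
\]
Since $s>5/2$, the even function $g$ is of class $C^4$ and $X\in H^{s+1}$. We have $AX=\delta_0'(x_1)e_1$. For smooth $\beta$,
\[
\partial_1(DX\,\beta-D\beta\,X)_1=g'''\beta_1-g'\,\partial_1^2\beta_1\,,
\]
which vanishes on $\{x_1=0\}$. So $Z=0$ in \eqref{eq:flow}, and flowing along $X$ by $\lambda$ requires only the force
\begin{equation}\label{eq:force}
A\alpha=\lambda\ddot\tau\,\delta_0'(x_1)\,e_1\,.
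\end{equation}

The function $g$ is a positive multiple of $\int_0^\infty r^{s-1}e^{-r}g_r\ud r$, where $g_r$ is the periodic heat kernel. By Jacobi's product formula, with $q=e^{-4\pi^2r}$,
\[
g_r(x_1)=\prod_{m\geq1}(1-q^{2m})\big(1+2q^{2m-1}\cos(2\pi x_1)+q^{4m-2}\big)\,.
\]
It follows that $g'<0$ on $(0,1/2)$ and $g''(1/2)>0$. Hence the forward flow of $X$ does not increase $|x_1|$, and for some $\ell>0$,
\begin{equation}\label{eq:volume}
\operatorname{vol}\big(e^{-TX}(\{|x_1|>1/8\})\big)\leq Ce^{-\ell T}\,.
\end{equation}

Let $\phi(x_1)$ be a smooth probability density supported in $[-T^{-2},T^{-2}]$, with $\phi$ and $\phi'$ moderate. The $m$-th Fourier coefficient of any probability measure $\eta$ on this interval is within $2\pi|m|T^{-2}$ of $1$. Since $\sum_{m\geq 1}m^{4-2s}<\infty$, this gives
\begin{equation}\label{eq:residual}
\|\delta_0'-\eta'\|_{-s}\leq CT^{-2}\,.
\end{equation}
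The move has six stages.

\emph{Stage 1.} Starting from $[a_{12}]$, flow along $X$ by $-T$. We use (F1) and Lemma \ref{lem:steer} with $\rho=1$ and $\Theta=-2T\ddot\tau\,\phi\;e_1\otimes e_1$. By \eqref{eq:force} and \eqref{eq:residual}, the cost is $O(T^{-2})+o(1)$.

\emph{Stage 2.} Pass from $[a_{12}]$ to $[b_{12}]$ by Lemma \ref{lem:switch}. By \eqref{eq:Ra} we have $R_{b_{12}}e_1=0$. In this state, \eqref{eq:balance} thus holds for every weight $\rho$ depending only on $t$ and $x_1$.

\emph{Stage 3.} Flow along $X$ by $T$. Put $\theta_t=e^{T\tau(t)X}$, and let $\rho\ud x$ be the image of $\mathrm dx$ under $\theta_t$. We use (F2) and Lemma \ref{lem:steer} with
\[
\Theta=2T\ddot\tau\,(\phi\circ\theta_t^{-1})\,e_1\otimes e_1\,.
\]
The function $\phi\circ\theta_t^{-1}$ is constant along the trajectories, so $\Theta$ and $D_t\Theta$ are moderate. The measure $\rho\,(\phi\circ\theta_t^{-1})\ud x$ is the image of $\phi\ud x$ under $\theta_t$. It is a probability measure, depends only on $x_1$, and is still supported in $\{|x_1|\leq T^{-2}\}$. The cost is again $O(T^{-2})+o(1)$.

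The total displacement is now $\Id$. By \eqref{eq:volume}, the mass of $\rho$ in $\{|x_1|>1/8\}$ is at most $Ce^{-\ell T}$.

\emph{Stage 4.} With $u=0$, multiply the density by $(1-\tau)^2$ on $\{|x_1|>1/8\}$. The stress remains divergence free. By \eqref{eq:modulation}, the cost is at most $CEe^{-\ell T}$, which tends to $0$.

\emph{Stage 5.} Follow the curve $\Id+\tau h$ and keep the density fixed. The density is supported where $u$ and $Du$ vanish, so it is free, and $\dv R=0$. The cost is the spline energy of this curve, which is at most $C\|h\|_s^2$.

\emph{Stage 6.} Run Stages 1 to 4 backwards in time. This move is negligible, has displacement $\Id$ and ends in $[a_{12}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: arbitrary displacements.} Fix $\psi\in\D_0^s$, a duration and $\eps>0$. We claim that for all large $T$ there is a move of this duration from $[a_{12}]$ to $[a_{12}]$, passing through $[b_{12}]$, with displacement $\psi$ and cost at most $\eps$.

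By Lemma \ref{lem:dense}, we can write $\psi=(\Id+h)\circ\eta_3$ with $\eta_3\in\mathcal G$ and $\|h\|_s$ as small as we wish. Let $\chi(x_1)$ be smooth, equal to $0$ for $|x_1|\leq1/8$ and to $1$ for $|x_1-1/2|\leq1/8$. Set
\[
\eta_1=\Id+\chi h\,,\qquad\eta_2=\eta_1^{-1}\circ(\Id+h)\,.
\]
Then $\psi=\eta_1\circ\eta_2\circ\eta_3$. The map $\eta_1$ is the identity on the first slab and $\eta_2$ on the second, and both tend to $\Id$ in $\D^s$ as $h\to0$. Give one third of the duration to each factor. This fixes the constants of Lemma \ref{lem:exact}. Choose $h$ so small that this lemma applies to $\eta_1$ and $\eta_2$ with costs at most $\eps/3+o(1)$ each. The move for $\eta_3$ is negligible, and the claim follows.

\emph{Step 2: the interpolating curve.} Apply the claim, with a common value of $T$, to the displacements $\psi_i\circ\psi_{i-1}^{-1}$ and the durations $(t_i-t_{i-1})/5$. On $[t_{i-1},t_i]$, starting from $\psi_{i-1}$, run the $i$-th move five times, alternately forwards and backwards. This gives a move on $[0,1]$ of cost at most $5N\eps$, whose curve $\varphi$ belongs to $\Omega$.

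\emph{Step 3: the constraints on the waves.} A Lipschitz function $w$ is the amplitude of a wave $(x,\xi,y)$ with $y\in Y$ as soon as
\begin{equation}\label{eq:closing}
\int_{t_{i-1}}^{t_i}\varrho^{-1}F^{-1}w\ud t=0\qquad\text{for }1\leq i\leq N\,,
\end{equation}
since we can then take $y(t)=F(t)\int_0^t\varrho^{-1}F^{-1}w$. We achieve \eqref{eq:closing} by changing phases at times when the amplitudes vanish.

Fix $i$ and $a\in\mathcal A$. The $i$-th move passes through both $[a_{12}]$ and $[b_{12}]$, so $\mu_a$ vanishes identically at some time of this move. The five copies of that time cut $[t_{i-1},t_i]$ into six intervals, some of which may be reduced to a point. For each $(x,\xi)$, the functions $\varrho$, $F$ and $w_a$ retrace the same values in all five runs. The integrals of $\varrho^{-1}F^{-1}w_a$ over the six intervals therefore have the form
\[
I_-\,,\quad2I_+\,,\quad2I_-\,,\quad2I_+\,,\quad2I_-\,,\quad I_+\,.
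\]
Let $\varkappa$ be a complex number of modulus $1$ with real part $-1/4$. On the six intervals, multiply $w_a$ by
\[
1\,,\quad\varkappa\,,\quad\varkappa\,,\quad\bar\varkappa\,,\quad\bar\varkappa\,,\quad1\,.
\]
Doing this for every $i$ gives a function $\tilde w_a:[0,1]\to\mathbb C^d$. It is Lipschitz, because the factor changes only at zeros of $w_a$. It satisfies \eqref{eq:closing}, because $1+2\varkappa+2\bar\varkappa=0$.

The real and imaginary parts of $\tilde w_a$ thus define two waves. The stress and the cost are quadratic in the amplitude, so their sums over these two waves equal the stress and the cost of $w_a$. Let $\nu$ be the sum, over $a\in\mathcal A$ and over the two parts, of the images of $\mathrm dx\ud\xi$ in $\Sp\times Y$. Then $\int\Sigma\ud\nu=-\frac12A^{-1}\dv R$, and $\E(\varphi,\nu)$ is the cost \eqref{eq:movecost} of the move. By Theorem \ref{thm:relax},
\[
\inf_\Omega\J\leq\overline\J(\varphi)\leq\E(\varphi,\nu)\leq5N\eps\,.
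\]
This proves \eqref{eq:main}.

\emph{Step 4: the remaining assertions.} By \eqref{eq:main}, the minimizers are exactly the interpolating curves with zero acceleration, that is, the interpolating geodesics. If $\min_t\|u_n(t)\|_s$ does not tend to infinity along a minimizing sequence, Lemma \ref{lem:compact} produces such a geodesic.

Finally, apply Lemma \ref{lem:compact} with only the two constraints $\varphi(t_0)=\psi_0$ and $\varphi(t_1)=\psi_1$. For each integer $m$, the geodesics which satisfy them and have speed at most $m$ form a compact subset of $C^1([0,1],\D^s)$. Their values at $t_2$ form a compact subset of $\D^s_0$, which has empty interior since $\D^s_0$ is infinite dimensional. Taking the union over $m$ concludes the proof.
\end{proof}

\section{Conclusion}

On the torus of dimension at least three, the acceleration measured in the norm of the metric selects no interpolating curve unless the data lie on a geodesic. Some control of the speed, such as the penalizations of \cite{Via18,HRW19}, is therefore needed for generic data, whatever the interpolation times. Once a velocity is prescribed, the explicit functional \eqref{eq:relax} has a minimizer in every dimension.

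Several cases are not covered by our proof of Theorem \ref{thm:main}. The states $a_{ik}$ and $b_{ik}$ need a third direction, and we do not know whether the theorem holds for $d=1$ or $d=2$. The stress of a wave has positive trace, so a nonzero divergence free total stress cannot have compact support in $\R^d$. Bounded domains would thus require another construction. Finally, our waves have unbounded cost if the acceleration is measured in $H^{s'}$ with $s'>s$, and we leave open whether the infimum still vanishes in that case.

\end{document}
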